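# Balanced Dithering: Optimal Dither Schedules for Quantized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) systems compress model updates before sending them to the server. The UVeQFed scheme does so by subtractive dithered lattice quantization, and its squared error decays as $1/T$ in the number of rounds $T$. With heterogeneous users, quantization alone imposes this rate, even when the gradients are exact. In this work we determine how much can be gained by changing nothing but the sequence of dithers. We construct a data-independent schedule in which each dither is nearly uniform given the past, while the quantization errors cancel over time. For every lattice, it gives squared error $\tilde O(1/T^2)$ with exact gradients, with constants independent of the model size. For $K$ users and gradient noise level $\sigma$, the error is $\tilde O(\sigma/(KT)+1/(KT^2))$ up to a transient, and we prove that no schedule and no server can do better. We also show that classical low-discrepancy sequences cannot replace the randomness. For scalar quantizers, the best deterministic schedule with one dither per user and round leaves a worst-case squared error of order $\eta^{4/3}$ at step size $\eta$, up to logarithms. This lies strictly between the $\eta$ of independent dithers and the $\eta^2$ of our schedule.

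## I. Introduction

In FL, many users train a common model by repeatedly sending updates to a server, which averages them [2]. The uplink is often the bottleneck, so the updates are quantized [3], [4]. Shlezinger, Chen, Eldar, Poor and Cui [1] proposed UVeQFed for this purpose. Each user normalizes its update, adds a dither known to the server, and rounds the result to a lattice. The users need no model of the data and no memory of earlier updates. For smooth and strongly convex objectives, [1, Thm. 3] gives convergence at rate $O(1/T)$.

This rate is natural when sampling noise dominates, but it persists with exact gradients, which are used in the MNIST experiments of [1]. The updates of heterogeneous users do not vanish at the optimum, so each round injects new quantization noise. Such noise is also known to cancel the acceleration offered by random reshuffling [5]. The established remedies give linear convergence by changing the architecture. They either store a reference or an error vector at each user [6], [7], or use quantizers matched to a known bound on the distance from side information [8].

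Here, we keep the architecture and ask what the best dither is. For a fixed input, evenly spread dithers make the average of $T$ rounding errors of order $1/T$. In FL the input depends on the earlier errors, and the quantizer is discontinuous. The input can therefore move across exactly those thresholds that are about to be used. We show that this feedback changes the convergence exponent, and that it is neutralized by dithers which are both evenly spread and unpredictable. Our results are as follows.

- For every lattice we construct such a schedule, and prove that it lowers the error of UVeQFed with exact gradients from $1/T$ to $\tilde O(1/T^2)$. The analysis also covers stochastic gradients and local steps.
- We prove a matching lower bound in $T$, $K$ and $\sigma$, valid for every data-independent schedule and every server.
- We identify the exponent $4/3$ for deterministic scalar schedules that use one dither per user and round.

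The closest earlier work is the correlated quantization of Suresh et al. [9], which stratifies thresholds across users within one round. Its error accumulates over rounds like ordinary noise. The $1/T^2$ law for repeated quantization of a fixed signal is classical [10], [11], and our converse extends its counting argument. Quasi-Monte Carlo sampling is known to accelerate stochastic approximation [12], [13]. The $1/T^2$ rates of [13] require each sampled gradient to be Lipschitz in the model, which fails for a quantized gradient. Our schedule uses the idea of online thinning [14], and its analysis adapts those of the self-balancing walk [15] and kernel thinning [16]. To our knowledge, neither the convergence result nor the exponent $4/3$ has appeared before.

Section II formulates the problem, and Section III describes the schedule. Section IV states the convergence bound and the lower bounds, and Section V concludes. The proofs of the theorems are in the appendix.

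Throughout, $\|\cdot\|$ is the Euclidean norm and $\tilde O$ hides powers of logarithms. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the lattice and on the parameter $\zeta_0$ defined below.

## II. System Model

### A. Federated Learning with UVeQFed

The server minimizes $F=\sum_{k=1}^K\alpha_kF_k$ over $\mathbb R^m$. Here $\alpha_k\ge0$, $\sum_k\alpha_k=1$, and $F_k$ is the expected sample loss of user $k$. The minimizer is denoted $w^{\rm o}$. In round $t$, each user starts from the global model $w_t$ and takes $\tau$ stochastic gradient steps of size $\eta_t/\tau$, using independent samples. Its update is $-\eta_tG_t^{(k)}$, where $G_t^{(k)}$ is the average of these $\tau$ gradients.

Let $\mathcal L\subset\mathbb R^L$ be a lattice and $Q$ its nearest-point map, with lexicographic tie-breaking. The error $e(u)=Q(u)-u$ is a bounded, zero-mean function on the torus $\mathbb R^L/\mathcal L$. We write $dz$ for the uniform probability measure on the torus. The Fourier coefficients of $e$ are denoted $\hat e(\nu)$, with $\nu$ in the dual lattice.

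To encode $g\in\mathbb R^m$, a user splits it into $M=m/L$ blocks $g_i$ and computes $s=\zeta\|g\|$. It sends $s$ and the points $Q(g_i/s+z_i)$, where $z_i$ is the dither. Following [1], we take $\zeta=\zeta_0/\sqrt M$ and treat $s$ as conveyed exactly. After subtracting the dither, the server holds $g+\epsilon(g,z)$, where the $i$th block of the error is
$$\epsilon_i(g,z)=s\,e(g_i/s+z_i),$$
and $\epsilon(0,z)=0$. The quantizer is positively homogeneous, and the sign of the update can be absorbed in the dither. The model thus evolves as
$$w_{t+1}=w_t-\eta_t\sum_{k=1}^K\alpha_k\Big(G_t^{(k)}+\epsilon\big(G_t^{(k)},z_t^{(k)}\big)\Big).\tag{1}$$

### B. Problem Formulation

A *dither schedule* is any joint distribution of the dithers of all users, blocks and rounds, independent of the data and the samples. It can be generated from the common randomness assumed in [1]. We seek the best schedule for (1), with guarantees that do not depend on $m$, under the following assumptions.

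- **AS1.** The gradient of every sample loss is $\rho_s$-Lipschitz, and $F$ is $\rho_c$-strongly convex. We write $\kappa=\rho_s/\rho_c$.
- **AS2.** At $w^{\rm o}$, the stochastic gradient of user $k$ has second moment at most $\xi_k^2$ and variance $\sigma_k^2$.

Exact gradients correspond to using $F_k$ as the sample loss, so that $\sigma_k=0$. Unlike [1], we require smoothness of each sample loss. We do not require the individual $F_k$ to be convex, or the gradients to be globally bounded.

With the independent uniform dithers of [1], no choice of step sizes improves on $1/T$. To see this, take $\tau=1$, $\alpha_k=1/K$ and $F_k(w)=\frac12\|w-\theta_k\|^2$. Set
$$y_t=\mathbb E\|w_t-w^{\rm o}\|^2,\qquad v=\frac{\zeta_0^2}{K^2}\int\|e\|^2dz\,\sum_k\|\nabla F_k(w^{\rm o})\|^2 .$$
The errors are independent with zero mean, and $\mathbb E\|\epsilon(g,z)\|^2=\zeta_0^2\|g\|^2\int\|e\|^2dz$ by [1, Thm. 1]. Hence $y_{t+1}\ge(1-\eta_t)^2y_t+\eta_t^2v$. Minimizing over $\eta_t$ gives
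$$y_T\ge(1/y_0+T/v)^{-1}.\tag{2}$$
For a constant step size $\eta$, the same recursion leaves an error of order $\eta v$.

## III. Balanced Dithering

### A. Dither Generation

Fix a horizon $T\ge2$ and a parameter $\beta\in(0,1]$. Each user has an independent copy of the following sequence $z_0,z_1,\dots$, and applies $z_t$ to all of its blocks in round $t$.

**B1. Kernel.** Define
$$J(z)=\sum_{0<\|\nu\|\le T}\|\hat e(\nu)\|\cos(2\pi\langle\nu,z\rangle),\qquad A=1+J(0),\qquad B=32(2L+3)\beta^{-2}A\ln T.$$

**B2. Potential.** Before round $t$, form $V_t(z)=\sum_{r<t}J(z-z_r)$.

**B3. Sampling.** If $\max_z|V_r(z)|\le\beta B$ for all $r\le t$, draw $z_t$ from the density $p_t=1-V_t/B$. Otherwise draw it uniformly.

### B. Discussion

Earlier dithers weakly repel the next one. For $\mathcal L=\mathbb Z$ the kernel is $J(z)=\sum_{\nu=1}^T\cos(2\pi\nu z)/(\pi\nu)$, a truncated logarithmic potential.

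The sequence depends on neither the data nor $m$, so it can be computed in advance. The server may also attach $z_t$, which consists of $L$ numbers, to the broadcast model.

The bit rate is essentially unaffected, since the conditional density of $z_t$ is at most $1+\beta$. For any code whose length is a sum of nonnegative per-block terms, the expected length is at most $1+\beta$ times its value under a uniform dither.

## IV. Performance Analysis

### A. Accumulated Error Bound

For a fixed input, each entry of the quantization error is a scaled translate of an entry of $e$. The first theorem bounds the sums of all such functions.

**Theorem 1.** *Under B1–B3, each $z_t$ is uniformly distributed, and its density given the past lies in $[1-\beta,1+\beta]$. Let $f$ be a real function with $|\hat f(\nu)|\le\|\hat e(\nu)\|$ for all $\nu$. Then, for all $t\le T$,*
$$\mathbb E\Big(\sum_{r<t}f(z_r)\Big)^2\le C\beta^{-2}\ln^{2L+1}T.$$

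*Proof:* See Appendix B.

With independent dithers, the left side grows linearly in $t$.

### B. FL Convergence Analysis

Let $\iota=1$ if $\tau>1$ and $\iota=0$ otherwise. Define
$$\Xi^2=\sum_k\alpha_k^2\xi_k^2,\qquad \Psi=\frac1{\sqrt\tau}\sum_k\alpha_k^2\sigma_k\xi_k,\qquad \bar\xi=\sum_k\alpha_k\xi_k .$$

**Theorem 2.** *There is a constant $c_0>0$, depending only on $\mathcal L$ and $\zeta_0$, for which the following holds. Assume AS1–AS2 and use balanced dithering with $\beta=c_0/\kappa$. Let $\eta_0\le c_0\rho_c/\rho_s^2$ and $\eta_t(1-\rho_c\eta_t/8)\le\eta_{t+1}\le\eta_t$. Then, for all $t\le T$,*
$$\mathbb E\|w_t-w^{\rm o}\|^2\le2\|w_0-w^{\rm o}\|^2\prod_{r<t}\Big(1-\frac{\rho_c\eta_r}2\Big)+\frac{C\eta_t\Psi}{\rho_c}+C\eta_t^2\Big(\kappa^4\,\Xi^2\ln^{2L+1}T+\iota\kappa^2\bar\xi^2\Big).$$

*Proof:* See Appendix C.

Constant step sizes are allowed, and with exact gradients they leave an error of $\tilde O(\eta^2)$. Also allowed is $\eta_t=8/(\rho_c(t+\gamma))$ with $\gamma=8\kappa^2/c_0$, for which the product is at most $(\gamma/(t+\gamma))^4$. Since $F(w)-F(w^{\rm o})\le\frac{\rho_s}2\|w-w^{\rm o}\|^2$, the objective then converges at rate $\tilde O(1/T^2)$ with exact gradients, for any $\tau$. This should be compared with (2).

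For $\tau=1$, equal weights, $\xi_k\le1$ and $\sigma_k\le\sigma$, the theorem gives
$$\mathbb E\|w_T-w^{\rm o}\|^2=O\Big(\frac{\sigma}{KT}+\frac{\ln^{2L+1}T}{KT^2}+\frac1{T^4}\Big),\tag{3}$$
where $\rho_s$, $\rho_c$ and the initial distance are held fixed. The coefficient of $1/T$ now vanishes with the sampling noise, whereas in [1, Thm. 3] it contains the full second moment of the gradients.

### C. Lower Bound for All Schedules

The next result allows the server to abandon (1). It may choose the broadcast models adaptively, and may output any function $\hat w$ of the dithers, lattice points and exact norms that it has seen.

**Theorem 3.** *Let $\tau=1$, $K\ge2$, $\alpha_k=1/K$ and $\sigma\in[0,1]$, and let $m$ be a multiple of $2L$. For every dither schedule, every server and every number of rounds $T$, there is a problem with convex losses such that*
$$\mathbb E\|\hat w-w^{\rm o}\|^2\ge c\Big(\frac{\sigma}{KT}+\frac1{KT^2}\Big).$$
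*It satisfies AS1–AS2 with $\rho_s=1$, $\rho_c=1/2$, $\xi_k=1$ and $\sigma_k\le\sigma$, and it has $\|w^{\rm o}\|\le1$.*

*Proof:* See Appendix D.

Thus (3) is optimal in $T$, $K$ and $\sigma$, apart from the logarithm and the transient. In particular, the linear dependence on $\sigma$ is necessary. Some users in the proof have linear losses, so the theorem concerns the class AS1–AS2 and not the subclass in which every $F_k$ is strongly convex.

### D. Deterministic Schedules

It is natural to try the van der Corput sequence, $z_t=\sum_it_i2^{-i-1}$ for $t=\sum_it_i2^i$ in binary, in place of B1–B3. The last theorem shows that it gives only part of the gain. No other deterministic sequence does better.

**Theorem 4.** *Let $\mathcal L=\mathbb Z$ and $\tau=1$, with exact gradients and a constant step size $\eta$.*

*(a) Assume AS1–AS2, and use the van der Corput dither for all users and entries. For all sufficiently small $\eta$ and all $t$,*
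$$\|w_t-w^{\rm o}\|\le2e^{-\rho_c\eta t/2}\|w_0-w^{\rm o}\|+C'\big(\eta\ln(1/\eta)\big)^{2/3}.$$
*The constant $C'$ and the threshold on $\eta$ depend only on $\zeta_0,\rho_s,\rho_c$ and on upper bounds for $\xi_k$ and $\|w_0-w^{\rm o}\|$.*

*(b) Let $\zeta_0\le1$. For every sufficiently small $\eta$ there is a dimension $m$ with the following property. Take any deterministic schedule in which each user applies one dither to all entries in each round. Then there are three equally weighted, $\frac12$-strongly convex, $\frac32$-smooth objectives with $\|\nabla F_k(w^{\rm o})\|\le2/\zeta_0$, and a starting point with $\|w_0-w^{\rm o}\|\le\eta$, such that*
$$\max_{t\le1/\eta}\|w_t-w^{\rm o}\|\ge c\,\eta^{2/3}.$$

*Proof:* See Appendix E.

On the problems in (b), balanced dithering keeps the mean-squared error at $\tilde O(\eta^2)$ throughout the same period, by Theorem 2. It also uses one dither per user and round, so the gap between $\eta^{4/3}$ and $\eta^2$ is due to randomness alone.

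The exponent has a simple origin. Quantization noise keeps the iterates a distance of order $\eta$ apart, so a smooth objective can perturb the gradient separately at each of them by a vector of norm about $\eta$. In each round, a fraction $b$ of the entries lies within $b$ cell widths of a threshold. Moving these entries across costs about $b^{3/2}$ in norm and creates a bias of order $b$. The affordable bias is therefore $\eta^{2/3}$.

## V. Conclusions

We determined how far the convergence of UVeQFed can be improved through its dither. A weakly self-repelling schedule raises the exponent with exact gradients from $1$ to $2$ for every lattice, and no schedule or server goes further. Deterministic scalar schedules with one dither per user and round stop at the step-size exponent $4/3$.

We have not determined the optimal logarithmic factor or the optimal dependence on $\kappa$. It also remains open whether Theorem 4(b) holds when each entry has its own deterministic sequence.

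## Appendix

### A. Properties of the Lattice Error

Fourier estimates for polytopes such as (iii) below are classical [17]. We include a short proof.

**Lemma 1.** *For all $u\in\mathbb R^L$ and $T\ge2$:*

*(i) $\int\|e(z+u)-e(z)\|dz\le C\|u\|$;*

*(ii) $\sum_{\|\nu\|>T}\|\hat e(\nu)\|^2\le C/T$;*

*(iii) $\sum_{\|\nu\|\le T}\|\hat e(\nu)\|\le C\ln^LT$.*

*Proof.* The difference in (i) equals $-u$ unless $z$ is within $\|u\|$ of a cell boundary. Such $z$ have measure at most $C\|u\|$, and $e$ is bounded. This proves (i), and also the same bound for the squared difference.

Apply Parseval's identity to the squared difference and average over $u\sim\mathcal N(0,T^{-2}I)$. This gives $\sum_\nu\|\hat e(\nu)\|^2(1-e^{-2\pi^2\|\nu\|^2/T^2})\le C/T$, which proves (ii).

For (iii), let $[\theta_0,\dots,\theta_n]$ denote the divided difference of $\theta\mapsto e^{\mathrm i\theta}$. We claim that
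$$|[\theta_0,\dots,\theta_n]|\le C_n\sum_{\mathcal T}\prod_{\{a,b\}\in\mathcal T}\frac1{1+|\theta_a-\theta_b|},\tag{4}$$
where $\mathcal T$ ranges over the spanning trees on $\{0,\dots,n\}$. If the nodes have range $r\le1$, this holds because the left side is at most $1/n!$. Otherwise, the recurrence for divided differences bounds the left side by $1/r$ times the sum of two terms, each omitting one extreme node. Apply induction to each term, and join the omitted node to the other extreme. The new edge has factor $1/(1+r)\ge1/(2r)$, which proves (4).

Now triangulate the Voronoi cell, in whose interior $e(u)=-u$. On a simplex with vertices $q_0,\dots,q_L$, write $u=\sum_j\lambda_jq_j$ in barycentric coordinates. By the Hermite–Genocchi formula, the integral of $\lambda_je^{-2\pi\mathrm i\langle\nu,u\rangle}$ over the simplex is a constant multiple of $[\theta_0,\dots,\theta_L,\theta_j]$, where $\theta_l=-2\pi\langle\nu,q_l\rangle$.

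After the two copies of node $j$ are identified, each tree in (4) contains a spanning tree of the simplex. The edge vectors $b_1,\dots,b_L$ of that tree form a basis of $\mathbb R^L$. Hence $\|\hat e(\nu)\|$ is bounded by a finite sum of terms $C\prod_l(1+|\langle\nu,b_l\rangle|)^{-1}$. Each term varies by a bounded factor on a cell of the dual lattice. Comparing its sum over $\|\nu\|\le T$ with an integral gives $C\ln^LT$. ∎

**Lemma 2.** *Let all blocks use the dither $z$, drawn from a density $p$ with $|p-1|\le\beta\le1$. For all $g,g'\in\mathbb R^m$,*
$$\big\|\mathbb E[\epsilon(g,z)-\epsilon(g',z)]\big\|\le C\beta\|g-g'\|,\tag{5}$$
$$\mathbb E\|\epsilon(g,z)-\epsilon(g',z)\|^2\le C\max(\|g\|,\|g'\|)\,\|g-g'\|.\tag{6}$$

*Proof.* Assume that $s=\zeta\|g\|>0$ is at least $s'=\zeta\|g'\|$. The $i$th block of the difference is
$$(s-s')e(g_i/s+z)+s'\big[e(g_i/s+z)-e(g_i'/s'+z)\big],$$
where the second term is absent if $s'=0$. By Lemma 1(i), the norm of this block has integral at most $Cd_i$, where
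$$d_i=(s-s')+\|g_i-g_i'\|+\|g_i\|(s-s')/s .$$
The triangle inequality gives $(\sum_id_i^2)^{1/2}\le(\zeta_0+2)\|g-g'\|$.

Each block has zero mean under $dz$, so $p$ may be replaced by $p-1$ in its expectation. This gives (5). Each block is also bounded by $Cs$. The left side of (6) is thus at most $Cs\sum_id_i\le Cs\sqrt M\|g-g'\|$, and $s\sqrt M=\zeta_0\|g\|$. ∎

### B. Proof of Theorem 1

The density bound follows from B3, since $V_t$ has zero mean. The law of the sequence is invariant under a common translation of all its terms, so each $z_t$ is uniform.

Let $a_\nu=\|\hat e(\nu)\|$ and $S_t(f)=\sum_{r<t}f(z_r)$. Let $t_*$ be the first time at which $\max|V_t|>\beta B$. The event $\{t_*>t\}$ is determined by $z_0,\dots,z_{t-1}$.

**1) Exponential moments.** Consider real trigonometric polynomials $f$ whose frequencies satisfy $0<\|\nu\|\le T$ and $a_\nu>0$. Set $\|f\|_*^2=\sum_\nu|\hat f(\nu)|^2/a_\nu$. By the Cauchy–Schwarz inequality, $\|f\|_\infty\le\sqrt A\|f\|_*$. We claim that
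$$\mathbb E\big[e^{S_t(f)}\mathbf 1\{t_*\ge t\}\big]\le e^{2B\|f\|_*^2}\qquad\text{whenever }\|f\|_*\le A^{-1/2}.\tag{7}$$

The case $t=0$ is trivial. On $\{t_*>t\}$, the conditional mean of $f(z_t)$ is $-S_t(J*f)/B$. Since $|f|\le1$ and $p_t\le2$, the inequality $e^x\le1+x+x^2$ gives
$$\mathbb E\big[e^{S_{t+1}(f)}\mid z_0,\dots,z_{t-1}\big]\le\exp\big(S_t(Pf)+2\|f\|_2^2\big),\qquad Pf=f-\frac{J*f}B.$$
The operator $P$ multiplies $\hat f(\nu)$ by $1-a_\nu/B\in[0,1]$. Therefore $\|Pf\|_*^2\le\|f\|_*^2-\|f\|_2^2/B$. Applying the induction hypothesis to $Pf$ proves (7).

**2) The threshold in B3 is rarely reached.** We have $V_t(z)=S_t(J(z-\cdot))$ and $\|J(z-\cdot)\|_*^2\le A$. Apply (7) to $\pm\frac{\beta}{8A}J(z-\cdot)$. Markov's inequality gives
$$\Pr\big(|V_t(z)|>\beta B/2,\ t_*\ge t\big)\le2e^{-\beta^2B/(32A)}=2T^{-(2L+3)}.$$
For $t\le T$, the function $V_t$ is $2\pi T^2A$-Lipschitz, and $A\le\beta B$. It thus suffices to check a net of mesh $1/(4\pi T^2)$, which has at most $CT^{2L}$ points. A union bound over the net and over $t$ yields $\Pr(t_*\le T)\le CT^{-2}$.

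**3) Second moments.** Let $f$ be as in the theorem. Write $f=f_1+f_2$, where $f_1$ contains the frequencies $\|\nu\|\le T$. Then $\|f_1\|_*^2\le A$ and $\|f_1\|_\infty\le A$.

Applying (7) to $\pm f_1/\sqrt{AB}$ gives $\mathbb E[S_t(f_1)^2\mathbf 1\{t_*\ge t\}]\le2e^2AB$. The complementary event contributes at most $CT^{-2}(TA)^2=CA^2$.

The conditional density of $z_t$ never contains a frequency above $T$. Hence $S_t(f_2)$ is a martingale, and $\mathbb ES_t(f_2)^2\le2T\|f_2\|_2^2\le C$ by Lemma 1(ii). Altogether $\mathbb ES_t(f)^2\le CAB$, and Lemma 1(iii) completes the proof. ∎

### C. Proof of Theorem 2

We subtract the accumulated error that the quantizers would make at $w^{\rm o}$, and analyze the resulting virtual sequence. Such sequences are standard in the study of error feedback [18]. Here the sequence appears only in the proof.

Write $x_t=w_t-w^{\rm o}$, $g_k=\nabla F_k(w^{\rm o})$ and $\eta_{-1}=\eta_0$. Let $\bar G_t^{(k)}$ be the average of the gradients of the same $\tau$ samples as in $G_t^{(k)}$, evaluated at $w^{\rm o}$. Let $\bar\epsilon_k(z)$ be the expectation of $\epsilon(\bar G_t^{(k)},z)$ over the samples, which does not depend on $t$. Define
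$$U_t=\sum_k\alpha_k\sum_{r<t}\bar\epsilon_k(z_r^{(k)}),\qquad v_t=x_t+\eta_{t-1}U_t,$$
$$R_t^{(k)}=G_t^{(k)}+\epsilon(G_t^{(k)},z_t^{(k)})-\bar\epsilon_k(z_t^{(k)}),\qquad R_t=\sum_k\alpha_kR_t^{(k)}.$$
Then (1) becomes
$$v_{t+1}=v_t-(\eta_{t-1}-\eta_t)U_t-\eta_tR_t.\tag{8}$$

**1) The accumulated error.** Each of the $m$ entries of $\bar\epsilon_k$ has Fourier coefficients bounded by $\zeta\xi_k\|\hat e(\nu)\|$. The contributions of different users to $U_t$ are independent and have zero mean. Since $m\zeta^2=L\zeta_0^2$, Theorem 1 gives
$$\mathbb E\|U_t\|^2\le C\beta^{-2}\,\Xi^2\ln^{2L+1}T.\tag{9}$$

**2) The mean of $R_t$.** In steps 2 and 3, expectations are conditioned on everything before round $t$. Let $\Gamma$ be the average norm of a user's $\tau$ sample gradients at $w^{\rm o}$, so that $\mathbb E\Gamma^2\le\xi_k^2$. Let $D$ be the largest distance from $w_t$ at which the user evaluates a gradient.

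We have $D\le\iota\eta_t(\Gamma+\rho_s\|x_t\|+\rho_sD)$ and $\eta_t\rho_s\le1/2$. Therefore $D\le2\iota\eta_t(\Gamma+\rho_s\|x_t\|)$. It follows that
$$\|\mathbb EG_t^{(k)}-\nabla F_k(w_t)\|\le2\iota\eta_t\rho_s(\xi_k+\rho_s\|x_t\|),$$
$$\big(\mathbb E\|G_t^{(k)}-\bar G_t^{(k)}\|^2\big)^{1/2}\le\delta_k:=2\rho_s(\|x_t\|+\iota\eta_t\xi_k).$$

The dither is conditionally independent of the samples. So (5) bounds the norm of $\mathbb E[\epsilon(G_t^{(k)},z_t^{(k)})-\bar\epsilon_k(z_t^{(k)})]$ by $C\beta\delta_k$. For small $c_0$ we obtain
$$\mathbb ER_t=\nabla F(w_t)+b_t,\qquad\|b_t\|\le\tfrac14\rho_c\|x_t\|+C\iota\eta_t\rho_s\bar\xi.\tag{10}$$

**3) The variance of $R_t$.** Omitting indices,
$$R^{(k)}-g_k=(G-g_k)+[\epsilon(G,z)-\epsilon(g_k,z)]-[\bar\epsilon_k(z)-\epsilon(g_k,z)].$$
Put $d_k=\delta_k+\sigma_k/\sqrt\tau$. By (6) and Jensen's inequality, $\mathbb E\|R^{(k)}-g_k\|^2\le C(\xi_kd_k+d_k^2)$. The users are conditionally independent, $\sigma_k\le\xi_k$, and $\sum_k\alpha_k^2\xi_k\le\Xi$. Hence
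$$\mathbb E\|R_t-\mathbb ER_t\|^2\le C\big(\Psi+\rho_s\Xi\|x_t\|+\rho_s^2\|x_t\|^2+\eta_t\rho_s\Xi^2\big).$$
Multiply by $\eta_t^2$, apply Young's inequality to the second term, and use $\eta_t\le c_0\rho_c/\rho_s^2$ in the third. For small $c_0$ this gives
$$\eta_t^2\,\mathbb E\|R_t-\mathbb ER_t\|^2\le\tfrac18\rho_c\eta_t\|x_t\|^2+C\eta_t^2\Psi+C\rho_c\eta_t^3\kappa^2\Xi^2.\tag{11}$$

**4) The recursion.** The step sizes satisfy $\eta_{t-1}\le2\eta_t$ and $\eta_{t-1}-\eta_t\le\rho_c\eta_t^2$. In particular, $\|x_t-v_t\|\le2\eta_t\|U_t\|$. Strong convexity and smoothness give $\|v-\eta_t\nabla F(w^{\rm o}+v)\|\le(1-\rho_c\eta_t)\|v\|$.

By (8) and (10), the conditional mean of $v_{t+1}$ therefore has norm at most
$$(1-\tfrac34\rho_c\eta_t)\|v_t\|+C\eta_t^2\rho_s(\|U_t\|+\iota\bar\xi).$$
Square this using $((1-a)X+Y)^2\le(1-a)X^2+Y^2/a$. Then add (11), take full expectations, and use (9). The result is
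$$\mathbb E\|v_{t+1}\|^2\le(1-\tfrac12\rho_c\eta_t)\,\mathbb E\|v_t\|^2+C_1\rho_c\eta_tZ_t,$$
where $C_1$ is a constant and
$$Z_t=\eta_t\Psi/\rho_c+\eta_t^2\big(\kappa^4\Xi^2\ln^{2L+1}T+\iota\kappa^2\bar\xi^2\big).$$
The step-size condition implies $Z_{t+1}\ge(1-\rho_c\eta_t/4)Z_t$. By induction,
$$\mathbb E\|v_t\|^2\le\|x_0\|^2\prod_{r<t}(1-\rho_c\eta_r/2)+4C_1Z_t.$$
The theorem follows from $\|x_t\|^2\le2\|v_t\|^2+8\eta_t^2\|U_t\|^2$ and (9). ∎

### D. Proof of Theorem 3

Give $\lceil K/2\rceil$ users the loss $\frac12\|w\|^2$. Give each remaining user the sample loss $\langle Y^{(k)},w\rangle$, where $Y^{(k)}$ is a random unit vector. Then
$$w^{\rm o}=-\frac1{\lceil K/2\rceil}\sum_k\mathbb EY^{(k)},$$
and the required bounds on $\rho_s,\rho_c,\xi_k$ and $\|w^{\rm o}\|$ hold. The messages of the quadratic users carry no information. Those of the linear users do not depend on the broadcast model, and their norms are constant.

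Split the entries into $n=M/2$ groups of size $2L$, and let $u(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)$. Group $i$ of $Y^{(k)}$ is $u(\varphi_{k,i}+rS_{k,i})/\sqrt n$. The signs $S_{k,i}$ are drawn independently in each round, with $\Pr(S_{k,i}=1)=\frac12+\delta b_{k,i}$. The parameters $r\le1$ and $\delta\le\frac12$ are chosen below. As a prior, take independent uniform angles $\varphi_{k,i}$ and independent uniform signs $b_{k,i}$. Reveal the angles to the server.

After normalization, a group lies on a circle of radius $\sqrt2/\zeta_0$. Whatever the dithers, the quantizer cells divide this circle into a bounded number of arcs. Call a round *revealing* for $(k,i)$ if the two values of $S_{k,i}$ give different messages. Over the random angle, a round is revealing with probability at most $C_2r$, for a constant $C_2\ge1$. Thus, with probability at least $\frac12$, at most $2C_2rT$ rounds are revealing. On this event we distinguish two cases.

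- If $\sigma\le1/(4C_2T)$, take $r=1/(4C_2T)$ and $\delta=\frac12$. The gradients are then exact, and no round is revealing.
- Otherwise, take $r=\sigma$ and $\delta^2=1/(88C_2\sigma T)<1/16$. The gradient variance is at most $\sin^2r\le\sigma^2$. Each revealing round contributes at most $22\delta^2$ to the relative entropy between the hypotheses $b_{k,i}=\pm1$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The expected posterior variance of a uniform sign is at least one minus this distance. In both cases, it is therefore at least $\frac14$ overall.

Given the angles, the dithers and the messages, the signs $b_{k,i}$ remain independent. Each enters $\mathbb EY^{(k)}$ through a vector of length $2\delta\sin r/\sqrt n$. The Bayes risk is consequently at least
$$\frac{\lfloor K/2\rfloor}{\lceil K/2\rceil^2}\,\delta^2\sin^2r\ge\frac{c\,\delta^2r^2}K.$$
In both cases $\delta^2r^2\ge c(\sigma/T+1/T^2)$. Some problem in the support of the prior has at least this risk. ∎

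### E. Proof of Theorem 4

#### 1) Proof of part (a)

Here $C$ may depend on all the quantities listed in the statement. Let $n$ be the power of two in $(\eta^{-2/3}/2,\eta^{-2/3}]$, and let $\ell=\ln(1/\eta)$. Consider a window of $n$ rounds starting at a multiple $t_0$ of $n$. Put $x=w_{t_0}-w^{\rm o}$ and
$$D=\max_{t_0\le t\le t_0+n}\|w_t-w_{t_0}\|.$$
We assume that $\|x\|\le\max(1,\|w_0-w^{\rm o}\|)$, which will follow by induction. Fix a user, and write $g_t$ for its gradient at $w_t$ and $g=g_{t_0}$.

The dithers in any aligned block of $2^j$ rounds form a translate of the grid $2^{-j}\mathbb Z/\mathbb Z$. By Hermite's identity, the sum of $e$ over such a grid has magnitude at most $\frac12$. Thus $\sum_t\epsilon(g,z_t)$ has norm at most $C$ over the whole window, and at most $C\ell$ over any prefix.

We next show that, over any prefix,
$$\Big\|\sum_t\big[\epsilon(g_t,z_t)-\epsilon(g,z_t)\big]\Big\|\le C\big(1+nD+nD^{2/3}\big).\tag{12}$$
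If $\|g\|\le\rho_sD$, every summand has norm at most $CD$. Otherwise, let $s=\zeta\|g\|$, $s_t=\zeta\|g_t\|$ and $d_t=g_t/s_t-g/s$. Then $s\|d_t\|\le2\rho_sD$.

Let $f_j$ count the rounds of the window in which $|d_{t,j}|$ is at least the distance from $g_j/s+z_t$ to $\mathbb Z+\frac12$. The change of $e$ in entry $j$ is at most $1$ in these rounds, and equals $-d_{t,j}$ in the others. The change of scale contributes at most $CD$ in each round. So the left side of (12) is at most $CnD+s\|f\|$.

The $i$th smallest of the $n$ distances is at least $(i-1)/(2n)$. Hence $\sum_td_{t,j}^2\ge(f_j-1)_+^3/(12n^2)$. Summing over $j$ gives
$$\frac1m\sum_j(f_j-1)_+^3\le\frac{Cn^3D^2}{\|g\|^2}.$$
By the power-mean inequality, $s\|f\|\le C\|g\|\big(1+n(D/\|g\|)^{2/3}\big)$. This proves (12).

Summing (1) over prefixes now gives
$$D\le C\eta\big(n\|x\|+\ell+nD+nD^{2/3}\big).$$
Since $n\eta\le\eta^{1/3}$ is small, Young's inequality yields $D\le C(\eta^{1/3}\|x\|+\eta\ell)$. Over the whole window,
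$$w_{t_0+n}=w_{t_0}-n\eta\big(\nabla F(w_{t_0})+b\big),\qquad\|b\|\le C\big(n^{-1}+D+D^{2/3}\big).$$
Another application of Young's inequality gives $\|b\|\le\frac12\rho_c\|x\|+C(\eta\ell)^{2/3}$ for small $\eta$. Therefore
$$\|w_{t_0+n}-w^{\rm o}\|\le(1-\tfrac12n\eta\rho_c)\|x\|+Cn\eta(\eta\ell)^{2/3}.$$
For small $\eta$, this preserves the assumed bound on $\|x\|$. Iterating over windows, and using the bound on $D$ inside each window, proves (a). ∎

#### 2) Proof of part (b)

Multiply all vectors by $\sqrt m$ and use the inner product $\frac1m\sum_ju_jv_j$. This does not change the algorithm or the curvature bounds. Now $\|\cdot\|$ is the root-mean-square norm and $s=\zeta_0\|g\|$. Let $m=N^2+2$, where $N$ is large in terms of $\eta$.

Put $\delta=c_1\eta^{2/3}$ for a small constant $c_1$, and take $\eta$ small enough that $\eta\le\delta$. Suppose that $\|w_t-w^{\rm o}\|<\delta$ for all admissible problems and all $t\le1/\eta$. We derive a contradiction. All runs start at $w_0=0$.

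We start from quadratics. Let $\theta_1,\theta_2,\theta_3$ be supported on the first $N^2$ entries, with zero sum and $\|\theta_k\|^2\le\frac12$. Choose $\pi_k$, supported on the last two entries, with $\sum_k\pi_k=0$ and $\|\theta_k+\pi_k\|=1/\zeta_0$. This is possible because the three required lengths lie in $[\zeta_0^{-1}/\sqrt2,\zeta_0^{-1}]$ and hence form a triangle. Define
$$F_k^0(w)=\tfrac12\|w\|^2+\langle\theta_k+\pi_k,w\rangle .$$
The average of these functions is minimized at $0$, where each user has scale $s=1$.

**Step 1: the schedule must be evenly spread.** Let $E_{k,t}(a)=\eta\sum_{r<t}e(a+z_r^{(k)})$. We claim that
$$|E_{k,t}(a)|\le27\delta\qquad\text{for all }k,\ a,\text{ and }t\le1/\eta.\tag{13}$$

Take $a_1,a_2\in[-\frac12,\frac12]$ and $a_3=-a_1-a_2$. Let $\theta_k$ equal $a_k$ on $\lfloor m/2\rfloor$ entries and zero elsewhere. These entries of $w_t$ share a common value, which by assumption has magnitude at most $2\delta$. Also, $|s-1|\le\delta$.

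On these entries, the normalized input of user $k$ is thus within $4\delta$ of $a_k$. Replacing the scale by $1$ changes the decoded value by at most $3\delta$. Since $Q$ is monotone, the decoded value is at least $a_k-7\delta+e(a_k-4\delta+z_r^{(k)})$. Summing (1) gives
$$\sum_kE_{k,t}(a_k-4\delta)\le27\delta.$$
Average this over $a_2$. Both $a_2$ and $a_3$ range over a full period, so their terms vanish. This proves the upper bound in (13) for $k=1$. The lower bound and the other users follow by symmetry.

**Step 2: steering the rounding.** Index the first $N^2$ entries by pairs $j=(i_1,i_2)$ with $0\le i_1,i_2<N$. Set
$$\theta_{1,j}=\frac{i_1}N-\frac12,\qquad\theta_{2,j}=\frac{i_2}N-\frac12,\qquad\theta_{3,j}=-\theta_{1,j}-\theta_{2,j}.$$
For a uniform $j$, these three numbers are pairwise independent modulo $1$, and each is uniform on a grid of $N$ points. Put $b=100\delta$, $H=5b$ and $a_{k,j}=\theta_{k,j}+b$. We will make user $k$ round entry $j$ as if its input were always $a_{k,j}$.

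Define a vector $d_{k,t}$ as follows. If $a_{k,j}+z_t^{(k)}$ is within $H$ of a half-integer, its entry $j$ is $\pm H$, directed into the rounding cell of that number. All other entries are zero. At most a fraction $3H$ of the entries are nonzero, so for small $c_1$,
$$\|d_{k,t}\|\le\sqrt3H^{3/2}\le\eta/800.\tag{14}$$

Run (1) with the gradients $\nabla F_k^0(w_t)+d_{k,t}$, and stop at the first time $t_1$ with $\|w_{t_1}\|>2\delta$. Before that time, $|s-1|\le3\delta$.

Suppose that $|w_{t,j}|\le2b$. Then the normalized input is within $4b<H$ of $a_{k,j}+(d_{k,t})_j$. After the dither is added, this point lies in the same rounding cell as $a_{k,j}+z_t^{(k)}$, at distance at least $H$ from its boundary. The decoded value is therefore within $6\delta$ of $a_{k,j}+e(a_{k,j}+z_t^{(k)})$. Consequently, for $r<t\le\min(t_1,1/\eta)$,
$$\Big|w_{t,j}-w_{r,j}+\eta(t-r)b+\frac13\sum_k(E_{k,t}-E_{k,r})(a_{k,j})\Big|\le6\eta(t-r)\delta.\tag{15}$$
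With $r=0$, (13) gives $|w_{t,j}+\eta tb|\le33\delta$. This maintains $|w_{t,j}|\le2b$ by induction. It would also force $|w_{t,j}|\ge17\delta$ on all $N^2$ entries at $t=\lfloor1/\eta\rfloor$. Hence $t_1\le1/\eta$.

**Step 3: the iterates are separated.** Fix $r<t\le t_1$, and let $n=t-r$ and $f_k(a)=\sum_{q=r}^{t-1}e(a+z_q^{(k)})$. The function $f_k$ has zero mean, and has slope $-n$ on each of at most $n$ arcs. If the arcs have lengths $l_i$, then
$$\int f_k^2\ge\frac{n^2}{12}\sum_il_i^3\ge\frac1{12}.$$

The variations of $f_k$ and $f_k^2$ are bounded in terms of $\eta$. Their grid averages thus converge to their integrals as $N\to\infty$, uniformly over schedules. By pairwise independence, for large $N$ the vector with the $N^2$ entries $nb+\frac13\sum_kf_k(a_{k,j})$ has squared norm at least $n^2b^2+1/40$. By (15),
$$\|w_t-w_r\|\ge\eta\Big(\sqrt{n^2b^2+1/40}-0.06\,nb\Big)\ge\eta/10 .$$

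**Step 4: realizing the perturbations.** Let $R=\eta/20$ and define
$$F_k(w)=F_k^0(w)+\sum_{t<t_1}\langle d_{k,t},w-w_t\rangle\Big(1-\frac{\|w-w_t\|^2}{R^2}\Big)_+^2 .$$
By Step 3, the added terms are supported on balls with disjoint interiors. Each is continuously differentiable and has gradient $d_{k,t}$ at $w_t$. Inside its ball, its Hessian has norm at most $20\|d_{k,t}\|/R$, which is at most $\frac12$ by (14). Thus each $F_k$ is $\frac12$-strongly convex and $\frac32$-smooth.

We have $\|w^{\rm o}\|\le2\|\nabla F(0)\|\le\eta$ and $\|\nabla F_k(w^{\rm o})\|\le2/\zeta_0$, so this problem is admissible. UVeQFed on it reproduces the trajectory of Step 2. Therefore
$$\|w_{t_1}-w^{\rm o}\|>2\delta-\eta\ge\delta,$$
which is the required contradiction. ∎
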